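\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\scr#1{{\cal #1}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\def\qed{\rule{.08in}{.08in}}

\title{Resilient Constrained Consensus over Randomly Sampled Sets\\ without Feasibility Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies resilient constrained consensus in $\R^m$ on a synchronous complete graph of $n>3f$ agents, at most $f$ of them Byzantine. Each normal agent's set is the convex hull of $N$ independent samples from a common unknown distribution that gives no mass to hyperplanes. Such sets typically lack feasibility redundancy. It is shown that $N=O(m\ln^8(2m)\ln(n/\delta))$ samples suffice to agree, with probability $1-\delta$, on a point of every normal agent's set, provided that the Byzantine agents do not see the samples or that $n>f^2+f$. Otherwise the point misses at most $f^2/(n-f)$ sets, and none if $N$ is nearly quadratic in $m$. For fixed $\delta<1/2$, the nearly linear sample size is optimal up to a polylogarithmic factor in $m$, even without faults. The main tool is a rule that finds a point of halfspace depth $\Omega(1/m)$, for every such distribution, from $O(m\ln^8(2m))$ samples. The usual uniform convergence argument uses at least of order $m^2$.
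\end{abstract}

\section{Introduction}

In constrained consensus, agents must agree on a point that lies in each of their convex sets \cite{constrain}. Zhu, Lin, Velasquez and Liu \cite{source} studied this problem with up to $f$ Byzantine agents. Their solution rests on {\em feasibility redundancy}, which means that the intersection of the normal agents' sets does not change when several of them are dropped. They showed that their algorithm needs redundancy level $2f$. They also showed that it converges at a level of order $f/\mu^2$ when the intersection is a single point, where $\mu$ is a regularity constant. Later work on general graphs \cite{wang}, linear equations \cite{linear} and set intersection \cite{liuvaidya} also assumes redundancy. The assumption is restrictive, since sets that agents build from their own data almost never satisfy it.

The other established approach is Byzantine vector consensus, which asks for a point in the convex hull of the normal agents' vectors. In $\R^m$ it requires more than $(m+1)f$ agents \cite{vaidyagarg,mendes}. The same dependence appears in centerpoint methods \cite{abbas} and in the neighbor requirements of \cite{wang,linear}, and it was one motivation for \cite{source}. It can be avoided by letting the output leave the convex hull \cite{ball}, but then a convex safety constraint may be violated. This leaves the question of whether exact feasibility can be achieved in high dimension with neither redundant sets nor a number of agents that grows with $m$.

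We answer this question for sets that come from independent samples. Suppose that each agent has observed $N$ random points of an unknown convex safe region. Their convex hull is the set that the agent can certify as safe. We assume only that all samples have the same distribution and that it gives no mass to hyperplanes. For $n>3f$ agents and $N$ nearly linear in $m$, our algorithm ends, with high probability, at a point that all but $f^2/(n-f)$ normal agents can certify. All normal agents can certify it if $n>f^2+f$, or if the Byzantine agents see the messages but not the samples. With fewer samples, by a polylogarithmic factor in $m$, the sets need not intersect at all. In these two cases, Byzantine faults therefore cost at most such a factor in sample size.

The difficulty lies in the sample size. An agent has to find, from its own data, a point that belongs to hulls it has not seen. Such a point must have large depth, meaning that every halfspace containing it has large probability. Points of depth about $1/m$ in a given finite set can now be found efficiently \cite{chera,dutta}. However, the standard way to pass from a sample to the underlying distribution is uniform convergence over halfspaces \cite{clarkson,dutta}, which at this depth uses at least of order $m^2$ samples. Even for the mere existence of a common point of $n$ random hulls, the distribution-free bounds that we know ask for order $m^2\ln m$ \cite{harpeled} or $nm\ln n$ \cite{soberon,dutta} points per hull; see also \cite{deloera}. We lower the first requirement to $O(m\ln^8(2m))$ and the second to $O(m\ln(mn))$.

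The proof learns an approximate radial isotropic position \cite{tyler,forster}, whose relevance to centerpoints was shown in \cite{chera}. This position is known to be learnable from a nearly linear number of samples for elliptical distributions \cite{franks}, and from polynomially many in general \cite{dkt}. We apply a leverage-reducing reweighting from \cite{cohen} repeatedly, each time to a fresh sample. The new observation is that when only $r$ directions are poorly covered, the reweighting can be described by nearly $r$ parameters, regardless of the conditioning of the data. It then cannot overfit in more than $r/2$ directions, so logarithmically many stages leave no such direction.

\section{Problem and Results}

There are $n$ labeled agents, which communicate in synchronous rounds over a complete graph. An unknown set of at most $f$ agents, fixed before any sample is drawn, is Byzantine. The number $f$ is known, and $\scr H$ denotes the set of normal agents.

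Let $\nu$ be a Borel probability distribution on $\R^m$, unknown to the normal agents. {\em Throughout the paper, every hyperplane is assumed to have $\nu$-measure zero.} This holds, for example, if $\nu$ has a density. Each agent $i\in\scr H$ holds $N$ samples from $\nu$, all samples being independent, and $\scr X_i$ is their convex hull. The normal agents aim to agree on a point of $\scr X=\bigcap_{i\in\scr H}\scr X_i$. The letters $C$ and $c$ denote positive absolute constants.

Unless stated otherwise, the Byzantine agents know $\nu$ and all samples, and may send arbitrary conflicting messages. One of our results concerns the following weaker adversary.

\begin{definition}
The Byzantine agents are {\em blind} if their messages in each round depend only on $\nu$, on the messages sent by normal agents up to and including that round, and on randomness independent of the samples.
\end{definition}

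We begin with a necessary condition, which applies to every algorithm.

\begin{theorem}\label{thm:lower}
Let $h=|\scr H|\ge2$. There is a distribution $\nu$ with a density for which $\scr X$ is empty with probability at least $1/2$ whenever
\[
N\le m\,\max\Big\{\frac12,\ \ln\frac{h}{\ln(2m+2)}\Big\}.
\]
\end{theorem}

Our algorithm is built on a {\em local rule} that turns $K$ samples into one point. With $C_0$ a sufficiently large absolute constant, set
\begin{gather*}
d=m+1,\quad T=\lfloor\log_2d\rfloor+1,\quad \gamma=\frac1{22T},\\
\beta=1-\gamma,\quad \tau_t=\frac{\beta^{11t}}{4d},\\
L=\lceil C_0\,d\ln^7(2d)\rceil,\quad K=(T+1)L.
\end{gather*}
Each sample $x$ is lifted to $a=(x,1)\in\R^d$. For a positive definite matrix $M$, let $\ell_M(a)=1/(a^\top M^{-1}a)$.

The rule starts from $M_0=I$. In stage $t=0,\dots,T-1$ it takes $L$ unused samples $a_1,\dots,a_L$ and gives them the weights $w_i=\ell_{M_t}(a_i)$. For the current weights, write
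\[
W=\sum_{i=1}^Lw_ia_ia_i^\top,\qquad \sigma_i=w_i\,a_i^\top W^{-1}a_i .
\]
As long as some index satisfies
\begin{equation}\label{eq:loop}
\sigma_i>\frac1{\beta^3L\tau_t},
\end{equation}
the weight of the first such index is multiplied by $\beta$. When none remains, $M_{t+1}$ is set to $W$. After the last stage, the remaining $L$ samples give the output
\begin{equation}\label{eq:mean}
z=\frac{\sum_i\sqrt{\ell_{M}(a_i)}\;x_i}{\sum_i\sqrt{\ell_{M}(a_i)}},\qquad M=M_T.
\end{equation}

For $z\in\R^m$, let $\rho(z)$ be the probability that $z$ lies outside the convex hull of $L$ fresh samples. Let $\chi$ be the largest norm of the $K$ lifted samples, divided by the smallest singular value of any matrix formed by $d$ of them.

\begin{theorem}\label{thm:local}
The local rule uses $K=O(m\ln^8(2m))$ samples and almost surely stops after $O(LT^3\ln(L\chi))$ weight reductions. With probability at least $9/10$, its output satisfies $\rho(z)\le1/10$, and every closed halfspace containing $z$ has $\nu$-measure at least $c/m$.
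\end{theorem}

The sample size does not depend on $\nu$. The conditioning $\chi$ affects only the amount of computation, and only through its logarithm.

To exchange values, the agents use Byzantine broadcast \cite{pease}. For $n>3f$, there is a deterministic protocol with $O(f+1)$ rounds and polynomially many messages, after which all normal agents hold the same list of $n$ values, and the entry of each normal agent is the value it submitted \cite{berman,turpin}. Malformed entries are replaced by a default value.

Let $R=\lfloor N/(K+2L)\rfloor$. Each normal agent $i$ forms disjoint blocks of its samples: $R$ {\em learning} blocks of size $K$, $R$ {\em screening} blocks of size $L$, and $R$ {\em test} blocks of size $L$. It then acts as follows.
\begin{enumerate}
\item It applies the local rule to each learning block. Among the $R$ outputs, it picks one that lies in the hulls of the most screening blocks, and broadcasts it as its proposal $z_i$.
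\item It {\em approves} each of the $n$ proposals that lies in the hulls of at least $R/2$ of its test blocks, and {\em rejects} the others. It broadcasts these votes after the first broadcast has ended.
\item It discards all votes of every agent that rejected more than $f$ proposals. It outputs the proposal $z$ with the fewest remaining rejections, with ties going to the smallest label.
\end{enumerate}
Besides the local rule, an agent solves $R(R+n)$ linear feasibility problems in $L$ variables. The next theorem is our main result.

\begin{theorem}\label{thm:main}
Suppose that $n>3f$, $0<\delta<1/2$, and
\begin{equation}\label{eq:N}
N\ge C\,m\ln^8(2m)\ln(n/\delta).
\end{equation}
Then all normal agents output the same point $z$ after $O(f+1)$ rounds. With probability at least $1-\delta$, whatever the Byzantine agents do, $z\in\scr X_i$ for all but at most $\lfloor f^2/(n-f)\rfloor$ normal agents $i$. Moreover, $z\in\scr X$ with probability at least $1-\delta$ in each of the following cases:
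\begin{enumerate}
\item[(a)] the Byzantine agents are blind;
\item[(b)] $n>f^2+f$;
\item[(c)] $N\ge C\,m\ln^8(2m)\big(m\ln(2m)+\ln(n/\delta)\big)$.
\end{enumerate}
\end{theorem}

Since $f^2/(n-f)<n-f$, the first conclusion already places $z$ in some normal agent's hull. Hence $z$ lies in every convex region that contains the normal agents' samples. For arbitrary inputs, this guarantee would require $n>(m+1)f$ \cite{vaidyagarg}. By Theorem~\ref{thm:lower}, for fixed $\delta$ condition \eqref{eq:N} is within a polylogarithmic factor in $m$ of what is needed for $\scr X$ to be nonempty. The proof of Theorem~\ref{thm:local} locates this last threshold more precisely.

\begin{corollary}\label{cor:feas}
Let $0<\delta<1/2$. If $N\ge Cm\ln(m|\scr H|/\delta)$, then some point $z^*$, depending only on $\nu$ and $N$, belongs to $\scr X$ with probability at least $1-\delta$.
\end{corollary}

For $|\scr H|>m$ and fixed $\delta$, the worst-case threshold for feasibility is therefore $N=\Theta(m\ln|\scr H|)$.

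\begin{remark}
In \cite{source}, $\scr H$ is called $k$-redundant if any $n-k$ or more normal sets have intersection $\scr X$. Let $f\ge1$ and $n>3f$. Almost surely, $z^*$ lies on no hyperplane spanned by $m$ samples, so $\scr X$ has an interior whenever it contains $z^*$. Almost surely, no hyperplane contains $m+1$ samples, so each facet of $\scr X$ then comes from exactly one $\scr X_i$. Dropping that set enlarges the intersection, and $2f$-redundancy fails. This is consistent with Theorem~1 of \cite{source}, which concerns the particular iteration studied there.
\hfill$\Box$
\end{remark}

\begin{remark}
The complete graph is used only for broadcast. Apart from the number of rounds, Theorem~\ref{thm:main} thus holds on any known undirected graph with connectivity at least $2f+1$ \cite{dolev}.
\hfill$\Box$
\end{remark}

\section{Analysis}

This section proves the three theorems in order. Corollary~\ref{cor:feas} is proved after Theorem~\ref{thm:local}.

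\subsection{Proof of Theorem~\ref{thm:lower}}

Take a simplex in $\R^m$ with barycentric coordinates $\lambda_0,\dots,\lambda_m$. Around vertex $j$ choose a ball $B_j$ on which $\lambda_l<1/(m+1)$ for all $l\ne j$. Let $\nu$ be the equal mixture of the uniform distributions on these balls.

If $N\le m/2$, the samples of two agents are almost surely affinely independent, so their hulls are disjoint.

Otherwise $N\le m\ln(h/\ln(2m+2))$. A given agent draws no sample from $B_j$ with probability
\[
\Big(1-\frac1{m+1}\Big)^N\ge e^{-N/m}\ge\frac{\ln(2m+2)}h .
\]
So all $h$ agents draw from $B_j$ with probability at most $1/(2m+2)$. With probability at least $1/2$, every ball is therefore missed by some agent. A point of $\scr X$ would then have $\lambda_j<1/(m+1)$ for all $j$, which contradicts $\sum_j\lambda_j=1$.
\hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:local}}

We use four known facts. Below, the $\varepsilon_i$ are independent uniform signs.

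{\em (F1) Matrix Chernoff bounds} \cite[Thm.~1.1]{tropp}. Let $S$ be a sum of independent positive semidefinite matrices of order at most $d$ and norm at most $b$, and let $0<\eta<1$. If $\E S\succeq\lambda I$, then $S\succeq(1-\eta)\lambda I$ fails with probability at most $de^{-\eta^2\lambda/(2b)}$. If $\E S\preceq\lambda I$, then $S\preceq(1+\eta)\lambda I$ fails with probability at most $de^{-\eta^2\lambda/(3b)}$.

{\em (F2) Matrix sign series} \cite[Thm.~1.2]{tropp}. If fixed symmetric matrices $Y_i$ of order $D$ satisfy $\sum_iY_i^2\preceq vI$, then $\PP(\lambda_{\max}(\sum_i\varepsilon_iY_i)\ge x)\le De^{-x^2/(2v)}$ for $x\ge0$.

{\em (F3) Sign patterns} \cite[Thm.~6.2.1]{matousek}. A list of $P$ real polynomials of degree at most $\Delta$ in $s$ variables takes at most $(50\Delta P)^s$ sign patterns in $\{-,0,+\}^P$.

{\em (F4) Contraction} \cite[Thm.~4.12]{ledoux}. If $\varphi$ is $1$-Lipschitz, $\varphi(0)=0$, the set $\scr T$ is bounded and $\alpha>0$, then
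\[
\E\, e^{\frac\alpha2\sup_{t\in\scr T}|\sum_i\varepsilon_i\varphi(t_i)|}\le\E\, e^{\alpha\sup_{t\in\scr T}|\sum_i\varepsilon_it_i|}.
\]

For $M\succ0$ and a list $A$ of lifted samples, define
\begin{gather*}
u_M(a)=\sqrt{\ell_M(a)}\,M^{-1/2}a,\\
V_A(M)=\sum_{a\in A}u_M(a)u_M(a)^\top,\\
\Sigma(M)=\E\big[u_M(a)u_M(a)^\top\big].
\end{gather*}
Each $u_M(a)$ is a unit vector. Since $\beta^{11T}\ge1-11T\gamma=1/2$, we have $1/(8d)\le\tau_t\le1/(4d)$ for $0\le t\le T$. We will show that $\Sigma(M_T)\succeq I/(8d)$ with high probability. We take $C_0$ large enough that $L\ge2d$. By the assumption on $\nu$, any $d$ lifted samples are linearly independent almost surely, and we work on this event.

\begin{lemma}\label{lem:loop}
Consider stage $t$, with sample list $A$, $M=M_t$ and $\kappa=L\tau_t$. The stage stops after at most $L(1+T\gamma^{-1}\ln(L\chi^2))$ reductions. If $y^\top V_A(M)y\ge\beta\kappa\|y\|^2$ on a subspace $G$ of codimension at most $r$, then at most $r\kappa/\gamma$ indices ever have their weight reduced.
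\end{lemma}

{\em Proof of Lemma~\ref{lem:loop}:}
Let $\scr I$ be the set of indices reduced so far. At all times $\sum_i\sigma_i=d$. A reduction of $w_i$ decreases $W$. Hence it leaves $\sigma_i$ at least $\beta$ times its old value, and decreases no other $\sigma_j$. By \eqref{eq:loop}, at all times
\begin{equation}\label{eq:inv}
\sigma_i\ge\frac1{\beta^2\kappa}\quad\text{for all }i\in\scr I.
\end{equation}
Thus $|\scr I|\le d\kappa\le L/4$, and at least $d$ weights are never changed.

Since $\ell_M(a)\ge\lambda_{\min}(M)/\|a\|^2$ and $\ell_M(a)aa^\top\preceq M$, it follows that
\[
\chi^{-2}\lambda_{\min}(M)I\preceq W\preceq L\lambda_{\max}(M)I .
\]
By induction on the stages, $M_t$ has condition number at most $(L\chi^2)^t$. After $j$ reductions of $w_i$, we therefore have $\sigma_i\le\beta^j\chi^2(L\chi^2)^t$. A further reduction requires $\sigma_i>1/L$, and hence $j\le T\gamma^{-1}\ln(L\chi^2)$. This proves the first claim.

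Let $U$ be the $L\times d$ matrix with rows $u_M(a_i)^\top$. The initial values $\sigma_i^0$ are the diagonal entries of the orthogonal projector onto $U\R^d$. This projector is the sum of the projector onto $UG$ and a projector of rank at most $r$. By the hypothesis on $G$, the former has diagonal entries at most $1/(\beta\kappa)$. So
\[
\sum_{i\in\scr I}\sigma_i^0\le\frac{|\scr I|}{\beta\kappa}+r .
\]
For $i\notin\scr I$ we have $\sigma_i\ge\sigma_i^0$, and both families sum to $d$. Hence $\sum_{\scr I}\sigma_i\le\sum_{\scr I}\sigma_i^0$. With \eqref{eq:inv}, this gives $|\scr I|\gamma/(\beta^2\kappa)\le r$.
\hfill$\qed$

The next lemma says that a family of matrices with few parameters cannot overfit in many directions. Its proof uses the double-sample method of \cite{vc}.

\begin{lemma}\label{lem:uniform}
Let $\scr A$ be the set of positive definite matrices in a fixed affine space of symmetric matrices of dimension at most $s$. Let $q\ge1$ be an integer and let $\gamma^2\theta\ge6\ln(2d)$. For a list $A$ of at most $L$ independent samples, the probability that some $M\in\scr A$ satisfies
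\begin{equation}\label{eq:overfit}
\begin{gathered}
V_A(M)\succeq\theta I,\ \text{ and}\\
L\Sigma(M)\text{ has at least $q$ eigenvalues}\le\beta^3\theta
\end{gathered}
\end{equation}
is at most $2(400L^4)^sd^qe^{-q\gamma^2\theta/32}$.
\end{lemma}

{\em Proof of Lemma~\ref{lem:uniform}:}
We may assume $q\le d$. Adding samples only increases $V_A$, so we may also assume $|A|=L$.

Let $A'$ be an independent copy of $A$. Fix $A$ and a matrix $M$ that satisfy \eqref{eq:overfit}, and apply (F1) on the span of $q$ corresponding eigenvectors. With probability at least $1-de^{-\gamma^2\beta^3\theta/3}\ge1/2$, the form $V_{A'}(M)$ is at most $(1+\gamma)\beta^3\theta\le\beta^2\theta$ on the unit vectors of that span. So the probability in the lemma is at most $2\PP(\scr E)$, where $\scr E$ is the event that, for some $M\in\scr A$, $V_A(M)\succeq\theta I$ and $V_{A'}(M)$ has $q$ eigenvalues at most $\beta^2\theta$.

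Exchanging the $i$th entries of $A$ and $A'$ whenever $\varepsilon_i=-1$ does not change their joint law. We therefore fix the $2L$ points and bound the probability of $\scr E$ over these exchanges.

We first replace $\scr A$ by a finite set. For two of the $2L$ points, let $P_{ij}=a_i^\top{\rm adj}(M)a_j$. This is a polynomial of degree less than $d$ in the $s$ parameters of $M$, and
\[
u_M(a_i)^\top u_M(a_j)=P_{ij}/\sqrt{P_{ii}P_{jj}} .
\]
The signs of $P_{ij}$ and of $L^2P_{ij}^2-l^2P_{ii}P_{jj}$, for $l=1,\dots,L$, determine this inner product to within $1/L$. There are at most $8L^3$ such polynomials, each of degree at most $L$. By (F3), they have at most $(400L^4)^s$ sign patterns. Choose one representative in $\scr A$ for each pattern that occurs on $\scr A$.

For any $L$ of the points, the Gram matrices of their unit vectors under $M$ and under its representative differ by at most $1$ in operator norm. The $d$ largest eigenvalues of such a Gram matrix are the eigenvalues of the corresponding matrix $V$. By Weyl's inequality, $\scr E$ thus implies that some representative satisfies
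\begin{equation}\label{eq:rep}
\begin{gathered}
V_A\succeq(\theta-1)I,\ \text{ and}\\
V_{A'}\text{ has $q$ eigenvalues}\le\beta^2\theta+1 .
\end{gathered}
\end{equation}

Fix a representative $M$. The matrix $V=V_A+V_{A'}$ is not affected by the exchanges. We may assume $V\succeq(\theta/2)I$, since otherwise \eqref{eq:rep} is impossible. If \eqref{eq:rep} holds, then all nonzero $y$ in some $q$-dimensional subspace satisfy
\[
\frac{y^\top(V_A-V_{A'})y}{y^\top Vy}\ge\frac{(1-\beta^2)\theta-2}{(1+\beta^2)\theta}\ge\frac\gamma2,
\]
where we used $1-\beta^2\ge3\gamma/2$ and $\gamma\theta\ge4$. Let $v_i$ and $v_i'$ be the vectors $V^{-1/2}u_M(a)$ of the $i$th pair, and put
\[
Y_i=v_iv_i^\top-v_i'v_i'^\top .
\]
Then $V^{-1/2}(V_A-V_{A'})V^{-1/2}=\sum_i\varepsilon_iY_i$. So \eqref{eq:rep} forces the $q$ largest eigenvalues of $\sum_i\varepsilon_iY_i$ to sum to at least $q\gamma/2$.

For a symmetric matrix $X$, let $X^{[q]}$ be its additive compound, which acts on $\bigwedge^q\R^d$ by
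\[
y_1\wedge\dots\wedge y_q\mapsto\sum_jy_1\wedge\dots\wedge Xy_j\wedge\dots\wedge y_q .
\]
It is symmetric and linear in $X$, its order is at most $d^q$, and its eigenvalues are the sums of $q$ eigenvalues of $X$ with distinct indices. In particular, $I^{[q]}=qI$ and $((vv^\top)^{[q]})^2=\|v\|^2(vv^\top)^{[q]}$. We also have $\|v_i\|^2,\|v_i'\|^2\le2/\theta$, and $(X-X')^2\preceq2X^2+2X'^2$ for symmetric $X,X'$. Therefore
\[
\sum_i\big(Y_i^{[q]}\big)^2\preceq\frac4\theta\Big(\sum_i(v_iv_i^\top+v_i'v_i'^\top)\Big)^{[q]}=\frac{4q}\theta I .
\]
By (F2) with $x=q\gamma/2$, \eqref{eq:rep} has probability at most $d^qe^{-q\gamma^2\theta/32}$. A union bound over the representatives finishes the proof.
\hfill$\qed$

\begin{lemma}\label{lem:halve}
Condition on $M_t$, and suppose that $\Sigma(M_t)$ has at most $r$ eigenvalues below $\tau_t$, where $r\ge1$ is real. Then, with probability at least $1-1/(20T)$, $\Sigma(M_{t+1})$ has at most $r/2$ eigenvalues below $\tau_{t+1}$.
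\end{lemma}

{\em Proof of Lemma~\ref{lem:halve}:}
Let $A$ be the sample list of the stage and let $w_i$ be the final weights. Write $M=M_t$, $W=M_{t+1}$, $\kappa=L\tau_t$, and
\begin{gather*}
q=\lfloor r/2\rfloor+1,\qquad\theta=\beta^6\kappa,\\
p=\frac{6\ln(8d)}{\gamma^2\kappa},\qquad s=\Big\lceil\frac{24\,r\ln(8d)}{\gamma^3}\Big\rceil .
\end{gather*}
Let $\Lambda=\ln(2d)$. Since $1/\gamma\le33\Lambda$, $r<2q$ and $\theta\ge L/(16d)$, we have
\begin{equation}\label{eq:sizes}
\gamma^2\theta\ge c\,C_0\Lambda^5,\qquad s\le Cq\Lambda^4,
\end{equation}
with $c$ and $C$ independent of $C_0$. For large $C_0$, it follows that $p\le\beta\gamma$ and $\gamma^2\theta\ge6\ln(2d)$.

Let $G$ be spanned by the eigenvectors of $\Sigma(M)$ with eigenvalue at least $\tau_t$. By (F1), the hypothesis on $G$ in Lemma~\ref{lem:loop} fails with probability at most $de^{-\gamma^2\kappa/2}$. Let $\scr B$ be the event that it holds and yet $\Sigma(W)$ has at least $q$ eigenvalues below $\tau_{t+1}$. It remains to bound $\PP(\scr B)$.

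For the analysis only, mark each index independently with probability $p$, and let
\[
\widetilde W=\frac1p\sum_{i\text{ marked}}w_ia_ia_i^\top .
\]
Fix a list $A$ for which $\scr B$ holds. The matrices $w_iW^{-1/2}a_ia_i^\top W^{-1/2}$ sum to $I$ and have norms $\sigma_i\le2/\kappa$. By (F1) and $1+\gamma\le1/\beta$,
\begin{equation}\label{eq:sparse}
\beta W\preceq\widetilde W\preceq W/\beta
\end{equation}
fails with probability at most $1/4$ over the marks. By Lemma~\ref{lem:loop}, the expected number of marked indices with a reduced weight is at most $pr\kappa/\gamma\le s/4$. So with probability at least $1/2$, \eqref{eq:sparse} holds and this number is at most $s$. In that case $\widetilde W$ has three properties.

First, for some set $J$ of at most $s$ marked indices, $\widetilde W$ lies in the affine space
\begin{equation}\label{eq:family}
\frac1p\sum_{i\text{ marked}}\ell_M(a_i)a_ia_i^\top+{\rm span}\{a_ja_j^\top:j\in J\}.
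\end{equation}
There are at most $(2L)^s$ such spaces. They depend only on $M$, the marks and the marked samples.

Second, let $A_0$ be the list of unmarked samples. By \eqref{eq:sparse} and $p\le\beta\gamma$, we have $\sum_{A_0}w_ia_ia_i^\top=W-p\widetilde W\succeq\beta W$. The stopping rule gives $\ell_W(a_i)\ge\beta^3\kappa w_i$, and \eqref{eq:sparse} gives $\ell_{\widetilde W}\ge\beta\ell_W$. Hence
\[
\sum_{a\in A_0}\ell_{\widetilde W}(a)aa^\top\succeq\beta^5\kappa W\succeq\beta^6\kappa\widetilde W ,
\]
that is, $V_{A_0}(\widetilde W)\succeq\theta I$.

Third, the eigenvalues of $\Sigma(W)$ are the min-max values of the quotient $\E[\ell_W(a)(y^\top a)^2]/(y^\top Wy)$, with the expectation taken over a fresh sample $a$. By \eqref{eq:sparse}, replacing $W$ by $\widetilde W$ multiplies this quotient by at most $\beta^{-2}$. So $L\Sigma(\widetilde W)$ has at least $q$ eigenvalues below $\beta^{-2}L\tau_{t+1}=\beta^3\theta$.

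Thus, with probability at least $\PP(\scr B)/2$, one of the spaces \eqref{eq:family} contains a positive definite matrix that satisfies \eqref{eq:overfit} for the list $A_0$. We bound the probability of this last event by conditioning only on the marks and the marked samples. The spaces are then fixed, and the unmarked samples are still independent with their original law. Lemma~\ref{lem:uniform} yields
\[
\PP(\scr B)\le4\,(800L^5)^s\,d^q\,e^{-q\gamma^2\theta/32}.
\]
We have $\ln(800L^5)\le C\Lambda\ln C_0$. By \eqref{eq:sizes}, the right side is at most $4\exp\big(q\Lambda^5(C\ln C_0-cC_0)\big)$. For a large enough absolute $C_0$, this quantity and $de^{-\gamma^2\kappa/2}$ are both at most $1/(40T)$.
\hfill$\qed$

The last lemma turns the spectral bound into exact membership in a convex hull. It adapts the argument for sampling subspaces of $L_1$ in \cite{talagrand,cohenpeng}.

\begin{lemma}\label{lem:hull}
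Fix $M\succ0$ with $\Sigma(M)\succeq I/(8d)$, and let $N\ge d$. Let $z$ be the weighted mean \eqref{eq:mean} of $N$ samples, formed with this $M$. The probability that $z$ lies outside the convex hull of $N$ further independent samples is at most $6Ne^{-N/(5000d)}$.
\end{lemma}

{\em Proof of Lemma~\ref{lem:hull}:}
Let $u_i$ and $u_i'$ be the vectors $u_M(a)$ of the two lists. The point $z$ lies in the hull exactly when $\sum_iu_i$ lies in the cone generated by the $u_i'$. If it does not, Farkas' lemma gives $y$ with $\sum_iy^\top u_i>0$ and $y^\top u_i'\le0$ for all $i$. Scale $y$ so that
\[
g(y)\triangleq\sum_i\big(|y^\top u_i|+|y^\top u_i'|\big)=1 .
\]
The function $\varphi(t)=(2t+|t|)/3$ is $1$-Lipschitz and vanishes at $0$, and
\[
\sum_i\big(\varphi(y^\top u_i)-\varphi(y^\top u_i')\big)\ge\frac{g(y)}3=\frac13 .
\]
Exchanging $u_i$ and $u_i'$ changes neither $g$ nor the joint law. So the probability in the lemma is at most
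\[
\PP\Big(\sup_{g(y)\le1}\sum_i\varepsilon_i\big(\varphi(y^\top u_i)-\varphi(y^\top u_i')\big)\ge\frac13\Big).
\]
This in turn is at most $2\PP(Z\ge1/6)$, where
\[
Z=\sup_{t\in\scr T}\Big|\sum_i\varepsilon_i\varphi(t_i)\Big|,\quad\scr T=\{t\in U\R^d:\|t\|_1\le1\},
\]
and $U$ has rows $u_i^\top$.

By (F1), $U^\top U\succeq\frac N{16d}I$ except with probability $de^{-N/(64d)}$. Fix such a $U$, and let $\Pi$ be the orthogonal projector onto $U\R^d$. Row $i$ of $\Pi$ has squared norm $\Pi_{ii}\le b\triangleq16d/N$. For $t\in\scr T$,
\[
|\varepsilon^\top t|=|(\Pi\varepsilon)^\top t|\le\|\Pi\varepsilon\|_\infty .
\]
By (F4) and $\cosh x\le e^{x^2/2}$,
\[
\E\,e^{\alpha Z/2}\le\E\,e^{\alpha\|\Pi\varepsilon\|_\infty}\le2Ne^{\alpha^2b/2}.
\]
Markov's inequality with $\alpha=1/(12b)$ gives $\PP(Z\ge1/6\mid U)\le2Ne^{-N/(4608d)}$. The total probability is at most $2de^{-N/(64d)}+4Ne^{-N/(4608d)}$, which proves the lemma.
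\hfill$\qed$

The four lemmas now combine to give the theorem.

{\em Proof of Theorem~\ref{thm:local}:}
The bound on the number of reductions follows from Lemma~\ref{lem:loop}. Trivially, $\Sigma(M_0)$ has at most $d$ eigenvalues below $\tau_0$. Apply Lemma~\ref{lem:halve} with $r=d/2^t\ge1$ for $t=0,\dots,T-1$. With probability at least $19/20$, $\Sigma(M_T)$ has at most $d/2^T<1$ eigenvalues below $\tau_T$, and so $\Sigma(M_T)\succeq I/(8d)$.

Condition on such an $M_T$. Lemma~\ref{lem:hull} gives $\E\rho(z)\le6Le^{-L/(5000d)}$. With conditional probability at least $19/20$, we therefore have
\[
\rho(z)\le120Le^{-L/(5000d)}\le e^{-L/(10^4d)}\le1/10,
\]
where the last two inequalities hold for large $C_0$. Let $B$ be a closed halfspace containing $z$. If $L$ samples all avoid $B$, their hull misses $z$. Hence $(1-\nu(B))^L\le\rho(z)$, and $\nu(B)\ge1-e^{-1/(10^4d)}\ge c/m$.
\hfill$\qed$

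{\em Proof of Corollary~\ref{cor:feas}:}
The preceding proof shows that a matrix $M$ with $\Sigma(M)\succeq I/(8d)$ exists. By Lemma~\ref{lem:hull} and Fubini's theorem, some fixed point $z^*$ satisfies
\[
\PP(z^*\notin\scr X_i)\le6Ne^{-N/(5000d)}\le Cd\,e^{-N/(10^4d)} .
\]
A union bound over $i\in\scr H$ gives the claim.
\hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:main}}

After the two broadcasts, all normal agents hold the same proposals and votes, so they output the same $z$. By \eqref{eq:N}, $R$ is at least a large absolute constant times $\ln(n/\delta)$.

Fix a normal agent $j$. By Theorem~\ref{thm:local}, one of its $R$ candidates has $\rho\le0.1$, except with probability $10^{-R}$. By Hoeffding's inequality, except with probability $2Re^{-R/200}$, the fraction of screening hulls that miss each candidate is within $0.05$ of that candidate's value of $\rho$. Outside these two events, $\rho(z_j)\le0.2$.

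The proposal $z_j$ is independent of all test blocks. If $\rho(z_j)\le0.2$, a given normal agent rejects it with probability at most $e^{-0.18R}$. Let $\scr G$ be the event that no normal agent rejects a normal agent's proposal. It depends only on the samples, and it fails with probability at most
\[
n\big(10^{-R}+2Re^{-R/200}\big)+n^2e^{-0.18R}\le\delta/2 .
\]

Suppose that $\scr G$ holds. Each normal agent rejects at most $f$ proposals, so its votes are kept. Every kept rejection of a normal proposal comes from one of at most $f$ Byzantine agents, each of which has at most $f$ kept rejections. There are at least $n-f$ normal proposals, so one of them has at most $\lfloor f^2/(n-f)\rfloor$ kept rejections. The same is then true of $z$. Every normal agent that does not reject $z$ has $z\in\scr X_i$. This proves the first claim and case (b).

Since $f^2/(n-f)<n-f$, some normal agent approves $z$ on $\scr G$. For (a) and (c), it therefore suffices to show that, except with probability $\delta/2$, every proposal approved by a normal agent lies in $\scr X$.

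{\em Case (a).} The normal agents do not use their test blocks before the first broadcast ends. Against blind agents, the whole list of proposals is thus independent of the test blocks. Condition on this list and consider one proposal $z'$. If $\rho(z')\le3/4$, then $z'\notin\scr X_i$ has probability at most $(3/4)^R\le e^{-R/8}$ for each normal $i$. If $\rho(z')>3/4$, then each normal agent approves $z'$ with probability at most $e^{-R/8}$, by Hoeffding's inequality. The union of these events has probability at most $n^2e^{-R/8}\le\delta/2$.

{\em Case (c).} Here $R$ is at least a large constant times $m\ln(2m)+\ln(n/\delta)$. Suppose that a normal agent $i$ approves a point outside $\scr X_j$, where $j\ne i$ is normal. Some closed halfspace contains this point and is disjoint from $\scr X_j$. It contains at least $R/2$ test samples of $i$ and none of $j$.

Condition on the union of the $2RL$ test samples of $i$ and $j$. Its division between the two agents is a uniformly random equal split. Halfspaces have VC dimension $m+1$, so they cut out at most $(2RL+1)^{m+1}$ subsets of the union. A subset with at least $R/2$ points belongs entirely to $i$ with probability at most $2^{-R/2}$. The probability that such a halfspace exists for some pair $i,j$ is therefore at most
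\[
n^2(2RL+1)^{m+1}2^{-R/2}.
\]
This is at most $\delta/2$, because $\ln L=O(\ln(2m))$ and $d\ln R\le d\ln(10d)+R/10$.
\hfill$\qed$

\section{Conclusion}

For convex hulls of independent samples from a common distribution with no mass on hyperplanes, resilient constrained consensus can be reached with high probability by $n>3f$ agents in any dimension, without feasibility redundancy or set regularity. A nearly linear number of samples per agent suffices if the Byzantine agents are blind or if $n>f^2+f$, and this is optimal up to a polylogarithmic factor in the dimension. When $3f<n\le f^2+f$ and the Byzantine agents see all samples, we obtain feasibility for every normal agent only with a nearly quadratic number of samples, and we do not know whether a nearly linear number is enough. The constants and the power of the logarithm are large and have not been optimized. It also remains open how to treat agents with different sampling distributions, and whether broadcast can be replaced by a purely local iteration.

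\end{document}
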